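# Fractional Memory Can Take exp(Θ(n²)) Samples to Detect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. recently showed that the orders and the system matrix of a stable fractional-order linear system can be learned from one trajectory at rate $t^{-1/2}$, with constants that depend on the system. We ask how far such a guarantee can be made uniform. Consider stable, fully observed $n$-dimensional systems with isotropic Gaussian noise, in which every coordinate has order $1$ or a known order $\beta\in(0,1)$. Let $q$ be the denominator of $\beta$, with $q=\infty$ if $\beta$ is irrational. We prove that deciding which coordinates are fractional has minimax sample complexity $\exp(\Theta(n\min\{n,q\}))$. The complexity is thus exponential in $n$ for rational orders and exponential in $n^2$ for irrational ones. The grid-search estimator of Zhang et al. attains it, up to the constant in the exponent. Once the orders are known, polynomially many samples suffice to learn the matrix over the same class.

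## 1 Introduction

Fractional-order models describe signals whose dependence on the past fades like a power law. In applications such as electroencephalography, the order fitted to a channel is read as a measure of that channel's memory. This reading presumes that the data can separate a channel's own memory from its interaction with the other channels.

We examine this presumption for the fractional-order linear time-invariant (FOLTI) system

$$\Delta^{\boldsymbol\alpha}x_{s+1}=Ax_s+\eta_s,\qquad x_0=0,\qquad \eta_s\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2I_n).\tag{1}$$

Zhang et al. [1] estimate $(\boldsymbol\alpha,A)$ by a row-wise grid search with least squares, called *FO-GS*. Under stability, they prove an error bound of order $t^{-1/2}$ whose displayed dependence on $n$ is polynomial. The bound also involves system-dependent constants, an excitation condition and a localization condition. For ordinary stable systems with isotropic noise, polynomially many samples suffice whatever the system. It is natural to hope that a sharper analysis would give the same conclusion for (1).

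A counterexample has to overcome two obstacles. The other coordinates must reproduce a power-law kernel very accurately, although finite-state filters do so only at a root-exponential rate. Moreover, any feedback used to hide the remaining error must leave the whole system stable.

**Our contributions.** We construct two stable systems that differ only in their first equation. The first coordinate is ordinary in one and has order $\beta$ in the other, yet distinguishing them takes $\exp(cn\min\{n,q\})$ samples. We then show that *FO-GS* succeeds with $\exp(Cn\min\{n,q\})$ samples on every stable system with these two orders. This upper bound needs no stability margin and no bound on $A$. On a grid of spacing $1/q$ with $q\le n$, the same results give sample complexity $\exp(\Theta(nq))$.

## 2 Related Work

**Easy and hard ordinary LTI systems.** Least squares learns stable, fully observed systems with isotropic noise from polynomially many samples [2, 3]. Tsiamis and Pappas [3] prove an $\exp(\Omega(n))$ lower bound when the noise reaches most states only indirectly. Li et al. [4] prove exponential hardness of pole identification from input–output data. In our systems every state is observed and directly excited, and the exponent is quadratic. The probabilistic steps below are standard: change of measure as in [5], the small-ball method of [2], and the self-normalized inequality of [6].

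**Identification of FOLTI systems.** Chatterjee and Pequito [7] analyze a truncated model. The closest work is [1], from which we take the model, the stability assumption and the estimator. We know of no earlier minimax lower bound for the orders in (1). Song [8] shows that $r$ ordinary linear states approximate fractional memory with forecast error $e^{-\Theta(\sqrt r)}$. We obtain a much smaller error by using auxiliary states that are themselves fractional, together with feedback.

**Approximation by binomial functions.** Our construction builds on Mahler's Hermite–Padé approximation of binomial functions; see [9]. The zero count in Lemma 5 adapts the classical argument for Nikishin systems [10]. Lemma 10 is an inequality of Turán–Tijdeman type [11]. We prove the versions we need.

## 3 Preliminaries and Problem Formulation

### 3.1 Grünwald–Letnikov Difference Operator

Define $\psi(\alpha,j)$ by $(1-z)^\alpha=\sum_{j\ge0}\psi(\alpha,j)z^j$. Coordinate $i$ of $\Delta^{\boldsymbol\alpha}x_s$ is $\sum_{j=0}^s\psi(\alpha_i,j)x^{(i)}_{s-j}$. Order $1$ gives the usual first difference, and we call such a coordinate *ordinary*.

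Throughout,

$$w=1-z,\qquad \tau=\log w,\qquad \mathbb D=\{|z|\le1\},$$

with principal branches. We regard a function of one of these variables as a function of the others. The symbols $c,C,n_0$ denote positive universal constants, and $c,C$ may change from line to line.

### 3.2 FOLTI System Identification

For $\theta=(\boldsymbol\alpha,A)$, put $K_\theta=\operatorname{diag}(w^{\alpha_1},\dots,w^{\alpha_n})-zA$. In generating functions, (1) reads $K_\theta\,x(z)=z\,\eta(z)$. Let $\mathbb P^t_\theta$ be the law of $(x_0,\dots,x_t)$.

**Assumption 1 (stability, as in [1]).** The function $\det K_\theta$ has no zero on $\mathbb D$.

For $\mathcal A\subset(0,1]$, let $\mathcal S_n(\mathcal A)$ be the set of stable $n$-dimensional systems with all orders in $\mathcal A$.

**Problem statement:** For finite $\mathcal A$, determine $T_n(\mathcal A,\delta)$, the least $t$ for which some estimator recovers $\boldsymbol\alpha$ with probability at least $1-\delta$ on every system in $\mathcal S_n(\mathcal A)$. The estimator knows $\mathcal A$ and $\sigma$. This is the exact grid case of [1], so there is no discretization error.

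## 4 Main Results

### 4.1 Lower Bound

For $\beta\in(0,1)$, let $q$ be the denominator of $\beta$ in lowest terms, or $\infty$ if $\beta$ is irrational. Put $\gamma=\sin\pi\beta$.

**Theorem 1.** *Let $n\ge n_0$ and $\beta\in(0,1)$. There are $\theta,\tilde\theta\in\mathcal S_n(\{\beta,1\})$ that differ only in their first equation, with $\alpha_1=1$, $\tilde\alpha_1=\beta$ and $\tilde A_{11}-A_{11}=1-\beta$, such that for every $t$,*

$$\mathrm{KL}\big(\mathbb P^t_\theta\,\big\|\,\mathbb P^t_{\tilde\theta}\big)\le t\,\gamma^2e^{-cn\min\{n,q\}}.$$

The pair does not depend on $t$, and the obstruction applies even to a learner who is given both systems in full. It also persists when all orders are strictly fractional and far from zero.

**Corollary 1.** *Let $n\ge n_0$ and $t\le e^{cn^2}$. For every estimator, some system in $\mathcal S_n((1/2,1))$ has $\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha\|_\infty>1/5$ with probability at least $1/3$. The same holds for $\|\hat A-A\|_{\rm op}$.*

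This is consistent with the theorems of [1], but it limits any improvement of them. For some stable systems with $\min_i\alpha_i>1/2$, their constants and side conditions must postpone every useful guarantee beyond $t=e^{cn^2}$. Changing the estimator does not help.

### 4.2 Matching Guarantee for FO-GS

For each row $i$, *FO-GS* with grid $\mathcal A$ minimizes $\sum_{s<t}(\Delta^\alpha x^{(i)}_{s+1}-ax_s)^2$ over $\alpha\in\mathcal A$ and $a\in\mathbb R^{1\times n}$.

Let $N$ be the number of distinct sums of $n$ elements of $\mathcal A\cup\{0,1\}$, with repetition allowed. Let $\gamma=\min|\sin\pi(\alpha-\alpha')|$ over distinct $\alpha,\alpha'\in\mathcal A$. For $\mathcal A=\{\beta,1\}$ this agrees with the definition above.

**Theorem 2.** *Let $\mathcal A$ be finite, $\theta\in\mathcal S_n(\mathcal A)$, $\delta\in(0,1/2)$ and $t\ge3$. Put $D=n(N\log^2t+\log(1/\delta))$ and suppose $t\ge CND$. With probability at least $1-\delta$:*

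*(a) least squares at the true orders satisfies $\|\hat A-A\|_F^2\le CnND/t$;*

*(b) if also $t\ge e^{CN}D/\gamma^2$, then FO-GS returns the true orders.*

Together the two theorems determine the exponent.

**Corollary 2.** *For all $n\ge n_0$, $\beta\in(0,1)$ and $\delta\le1/8$,*

$$\frac{e^{cn\min\{n,q\}}}{\gamma^2}\log\frac1\delta\;\le\;T_n(\{\beta,1\},\delta)\;\le\;\frac{e^{Cn\min\{n,q\}}}{\gamma^2}\Big(\log\frac1\delta+\log^2\frac2\gamma\Big).$$

*Moreover, $T_n(\{1/q,2/q,\dots,1\},1/8)=\exp(\Theta(nq))$ uniformly over integers $2\le q\le n$.*

In both classes $N=O(n^2)$, so Theorem 2(a) learns $A$ from polynomially many samples once the orders are revealed. The exponential cost comes entirely from not knowing them. The denominator enters because a network of size $n$ can generate the powers $w^{k-j\beta}$ with $j,k\lesssim n$, and about $n\min\{n,q\}$ of these are distinct.

## 5 Proof Outline

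We derive the results from four lemmas, which are proved in the appendices.

### 5.1 Proof of Theorem 1: hiding the order of one coordinate

Set

$$M=\lfloor n/8\rfloor,\qquad r=\min\{q-1,\lfloor M/100\rfloor\},$$

so that $Mr\ge cn\min\{n,q\}$. Call $\mu\in(0,2M)$ *admissible* if $\mu+j\beta\in\mathbb Z$ for some integer $1\le j\le r$. Let $\mathcal V$ be the real span of $1,z,\dots,z^{3M}$ and the functions $z^rw^\mu$ with $\mu$ admissible. These are the filters that the other coordinates will apply to the first one.

**Lemma 1 (approximation).** *For $n\ge n_0$ there are $R,\tilde R\in\mathcal V$, with $\tilde R-R=1-\beta$ at $z=0$, such that $P=w-zR$ and $\tilde P=w^\beta-z\tilde R$ have no zeros on $\mathbb D$ and*

$$|\tilde P/P-1|\le e^{-cMr}\min\{1,\gamma(1+|\tau|)\}\quad\text{on }\mathbb D.$$

**Lemma 2 (realization).** *Given these functions and $\varepsilon>0$, there are $\theta,\tilde\theta\in\mathcal S_n(\{\beta,1\})$ that differ only in their first equation, with $\alpha_1=1$, $\tilde\alpha_1=\beta$ and $\tilde A_{11}-A_{11}=1-\beta$, such that*

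$$h:=e_1^\top(K_{\tilde\theta}-K_\theta)K_\theta^{-1}$$

*is within $\varepsilon$ of $(\tilde P/P-1)e_1^\top$ everywhere on $\mathbb D$.*

Write $h=\sum_{k\ge1}h_kz^k$. Under $\theta$, the conditional means of $x_{s+1}$ in the two models differ only in coordinate 1, by $\sum_{k=1}^sh_k\eta_{s-k}$ up to sign. The chain rule and Parseval's identity give

$$\mathrm{KL}\big(\mathbb P^t_\theta\|\mathbb P^t_{\tilde\theta}\big)=\frac12\sum_{s<t}\sum_{k\le s}\|h_k\|^2\le\frac t{4\pi}\int_0^{2\pi}\|h(e^{\mathrm i\phi})\|^2\,d\phi.\tag{2}$$

Since $\tau$ is square integrable on the unit circle, taking $\varepsilon=\gamma e^{-cMr}$ proves Theorem 1. ∎

For Corollary 1, take $\beta=1/\sqrt3$ and replace every order $1$ in both systems by $1-\varepsilon'$. The matrices $K$ converge uniformly on $\mathbb D$ as $\varepsilon'\to0$. For small $\varepsilon'$, both systems therefore remain stable, and the divergence is at most twice the bound in Theorem 1. The two values of $\alpha_1$ differ by more than $2/5$, as do those of $A_{11}$. For $t\le e^{cn^2}$, Pinsker's inequality bounds the total variation distance by $1/3$, which gives the claim. ∎

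### 5.2 Proof of Theorem 2: recovering the orders

By scaling, assume $\sigma=1$. Fix a row $i$ and a candidate $\alpha\in\mathcal A$. If $\alpha\ne\alpha_i$, let

$$Z_s=\big((\Delta^\alpha-\Delta^{\alpha_i})x^{(i)}_{s+1},\;x_s\big)\in\mathbb R^{n+1},$$

and write vectors in this space as $\zeta=(\zeta_0,-v)$. If $\alpha=\alpha_i$, drop the first component and set $\zeta_0=0$. In either case $Z_s$ depends only on $\eta_0,\dots,\eta_{s-1}$. Put $\Gamma_k=\operatorname{Cov}(Z_{k-1})$.

**Lemma 3 (uniform Gramian bounds).** *For $t\ge3$,*

$$\Gamma_N\succ0,\qquad \Gamma_t\preceq e^{CN\log^2t}\,\Gamma_N.$$

*Also, $\zeta^\top\Gamma_N\zeta\ge e^{-CN}\gamma^2$ if $\zeta_0=1$, and $\zeta^\top\Gamma_N\zeta\ge\|v\|^2$ if $\zeta_0=0$.*

The main idea is to continue a determinant once around the branch point $z=1$. On returning to $z=0$, its value depends on the orders but not on $A$.

**Lemma 4 (lower isometry and noise).** *Let $\mathcal Q(\zeta)=\sum_{s<t}(\zeta^\top Z_s)^2$. If $t\ge CND$, then with probability at least $1-\delta$, for all $i,\alpha,\zeta$,*

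$$\mathcal Q(\zeta)\ge\frac{ct}N\,\zeta^\top\Gamma_N\zeta,\qquad \Big|\sum_{s<t}\zeta^\top Z_s\,\eta^{(i)}_s\Big|\le C\sqrt{D\,\mathcal Q(\zeta)}.$$

Let $a_i$ be row $i$ of $A$. The fit $(\alpha,a_i+v^\top)$ has residuals $\eta_s^{(i)}+\zeta^\top Z_s$, where $\zeta_0=1$ if $\alpha\neq\alpha_i$. Suppose its loss is at most that of the true parameters. Expanding the square gives $\mathcal Q(\zeta)\le CD$, so

$$\zeta^\top\Gamma_N\zeta\le CND/t.$$

For $\alpha=\alpha_i$, Lemma 3 gives $\|v\|^2\le CND/t$, and summing over rows proves (a). For $\alpha\ne\alpha_i$, the inequality contradicts Lemma 3 under the hypothesis of (b). ∎

For Corollary 2, the Bretagnolle–Huber inequality says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Success therefore requires $\mathrm{KL}\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$, and Theorem 1 gives the lower bound. For $\mathcal A=\{\beta,1\}$ we have $N\le\min\{(n+1)^2,nq+1\}$. Solving the conditions of Theorem 2 for $t$ gives the upper bound. Finally, the full grid contains $\{1/q,1\}$ and has $N=nq+1$ and $\gamma=\sin(\pi/q)$. ∎

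## 6 Conclusion

Stability does not make fractional orders learnable from polynomially many samples, even with full observation and isotropic noise. For systems with orders $1$ and $\beta$, the cost is $\exp(\Theta(n\min\{n,q\}))$, and *FO-GS* is optimal on this scale.

**Limitations and future work.** Our hard systems have very large gain, which Assumption 1 permits. This is unavoidable, as the curvature bound in the appendix of [1] suggests. Indeed, the first entry of $hK_\theta$ has $z^2$-coefficient $-\beta(1-\beta)/2$, so

$$\sum_k\|h_k\|^2\ge\frac{\beta^2(1-\beta)^2}{4(2+\|A\|_{\rm op})^2}.$$

Any pair as in Theorem 1 thus has $\|A\|_{\rm op}\ge e^{cn\min\{n,q\}}$. By Theorem 2(a), such gain is harmless when the orders are known. We have not optimized $c$, $C$ or $n_0$. When all $n$ orders may be distinct real numbers, the lower bound $e^{cn^2}$ still holds, but we do not know whether it is sharp.

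## Appendix A. Proof of Theorem 1

Put $\ell=r+1$, and let $\mathcal M$ be the set of admissible exponents in $(M,2M)$. Since $r<q$, these are non-integers and $|\mathcal M|=rM$. Let

$$\Lambda=\{0,1,\dots,2M\}\cup\mathcal M,\qquad d=|\Lambda|-1=(r+2)M.$$

We use $\mathcal E(\Lambda)$, $L_\Lambda$ and $\Phi=\Phi_\Lambda$ from Appendix C. By Lemma 9,

$$\Phi(\tau)=\frac{\tau^d}{d!}\,m(\tau),\qquad m(\tau)=\mathbb Ee^{\xi\tau},\qquad \xi\in[0,2M].$$

Write $\lambda=\operatorname{Re}\tau$. We will make $|P|$ at least about $(1-\lambda/2)^dm(\lambda)$ and $|\tilde P-P|$ at most about $(|\tau|/\pi)^dm(\lambda)$.

### A.1 A large denominator without zeros

In this subsection, arguments of functions are values of $w$ in $\Omega=\mathbb C\setminus(-\infty,0]$. For $k\ge0$, let $\mathcal W_k$ be the real vector space of functions

$$F=p(w)+z^k\sum_{\mu\in\mathcal M}c_\mu w^\mu,\qquad \deg p\le2M+k.$$

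Its dimension is $d+k+1$.

**Lemma 5.** *A nonzero $F\in\mathcal W_k$ with $j$ nonzero coefficients $c_\mu$ has at most $2M+k+j$ zeros in $\Omega$, counted with multiplicity.*

*Proof.* The case $j=0$ is clear. Otherwise, for $y>0$,

$$J(y):=\operatorname{Im}F(-y+\mathrm i0)=(1+y)^k\sum_\mu c_\mu\sin(\pi\mu)y^\mu$$

is not identically zero. By Descartes' rule of signs it changes sign at most $j-1$ times. Let $Q(w)=\prod_i(w+y_i)$, where the $y_i$ are the sign changes. Then $Q(-y)J(y)$ has constant sign.

Suppose $F$ has too many zeros. They are symmetric under conjugation, so there is a real polynomial $S$ of degree at least $2M+k+j+1$, with all roots in $\Omega$, such that $F/S$ is analytic in $\Omega$. Now $QF/S=O(|w|^{-2})$, so its integral along the upper side of the real axis vanishes. Taking imaginary parts gives

$$\int_0^\infty \frac{Q(-y)J(y)}{S(-y)}\,dy=0.$$

The integrand has constant sign and is not identically zero, a contradiction. ∎

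Let $w_0=e^2$. By counting dimensions, some nonzero $P_k\in\mathcal W_k$ vanishes to order $d+k$ at $w_0$. By Lemma 5 it has no further zeros in $\Omega$. The normalization $P_k(1)=1$ is therefore possible and determines it uniquely.

**Lemma 6.** *The function $P_\ell$ has no zero on $\mathbb D$. For $z\in\mathbb D\setminus\{1\}$ and $y_*=2(r+1+\log2M)$,*

$$|P_\ell(w)|\ge\tfrac13e^{-\ell y_*-4M}(1-\lambda/2)^d\,m(\lambda).$$

*Proof.* **Step 1: reduction to the positive axis.** Take $Q$ as in Lemma 5 for $F=P_\ell$, which is not a polynomial because $d>2M$. The function $G=QP_\ell/(w_0-w)^{d+\ell}$ is analytic in $\Omega$, bounded near $0$, and $O(1/|w|)$ at infinity. Its imaginary part has constant sign on the upper side of the cut. Cauchy's formula gives

$$G(w)=\pm\int_0^\infty\frac{d\nu(y)}{w+y}$$

for a positive measure $\nu$.

Let $\operatorname{Re}w\ge0$ and $0<|w|\le2$. The arguments of the numbers $w+y$ lie in an interval of length $\pi/2$, and $|w+y|\le|w|+y$. Hence $|G(w)|\ge|G(|w|)|/\sqrt2$. Also $|Q(w)|\le Q(|w|)$ and $|w_0-w|\ge w_0-|w|$. Therefore

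$$|P_\ell(w)|\ge P_\ell(|w|)/\sqrt2.\tag{3}$$

**Step 2: monotonicity.** Build a chain of spaces $\mathbb R=V_0\subset\dots\subset V_{d+\ell}=\mathcal W_\ell$ by first raising the degree of $p$ and then adding the exponents in $\mathcal M$ one at a time. A nonzero element of $V_j$ has at most $j$ zeros in $\Omega$.

Choose a nonzero $\phi_j\in V_j$ with a zero of order $j$ at $w_0$. Applying the zero count to $\phi_{j+1}-a\phi_j$ shows that $\phi_{j+1}/\phi_j$ takes each real value $a$ at most once. This ratio is thus monotone on $(0,\infty)$. It vanishes at $w_0$, so its modulus decreases on $(0,w_0)$. Multiplying the ratios shows that $P_\ell$ decreases on $(0,w_0)$. In particular $P_\ell(0)\ge1$, so $P_\ell$ has no zero on $\mathbb D$.

**Step 3: comparison with $P_0$.** For real $a$, the function $P_{k+1}-azP_k$ is a nonzero element of $\mathcal W_{k+1}$ with at least $d+k$ zeros at $w_0$. It has room for only one more zero, so it has no non-real zeros. Thus $g=P_{k+1}/(zP_k)$ is never real in the upper half-plane. Since $g\sim1/(1-w)$ near $w=1$, its imaginary part there is positive.

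Removing the atom at $1$ from the Nevanlinna representation of $g$ shows that $g_1=g-1/(1-w)$ has nonnegative imaginary part in the upper half-plane. It is real and analytic on $(0,\infty)$, and hence nondecreasing there. We have

$$P_{k+1}/P_k=1+(1-w)g_1.$$

The left side is positive on $(0,1)$, so $g_1(0+)\ge-1$. It vanishes at $w_0$, so $g_1(w_0)=1/(w_0-1)\le1/2$. Therefore $-1\le g_1\le1/2$ on $(0,2]$, and $P_{k+1}/P_k\ge\min\{w,1/2\}$ there. Iterating gives

$$P_\ell(e^\lambda)\ge e^{-\ell y_*}P_0(e^\lambda)\qquad(-y_*\le\lambda\le\log2).\tag{4}$$

**Step 4: the size of $P_0$.** By uniqueness, $P_0(e^\lambda)=\Phi(\lambda-2)/\Phi(-2)$. By Lemma 9(b), $|\Phi(-y)|$ is proportional to the distribution function of a nonnegative random variable with mean

$$\sum_{\mu\in\Lambda\setminus\{0\}}\frac1\mu\le r+1+\log2M=\frac{y_*}2.$$

Markov's inequality gives $P_0(e^\lambda)\le2P_0(e^{-y_*})$ for $\lambda<-y_*$. Together with Step 2, this extends (4) to all $\lambda\le\log2$ at the cost of a factor $2$. Finally,

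$$P_0(e^\lambda)=(1-\lambda/2)^d\,\frac{m(\lambda-2)}{m(-2)}\ge(1-\lambda/2)^de^{-4M}m(\lambda).$$

Combining these bounds with (3) proves the lemma. ∎

### A.2 A small numerator

Let $\Pi=\sum_{j=0}^r\psi(\beta,j)z^j$ and $f=(w^\beta-\Pi)/z^\ell$. The singularity at $\tau=0$ is removable, so $f$ is analytic for $|\operatorname{Im}\tau|<2\pi$.

**Lemma 7.** *There is $H\in\mathcal E(\Lambda)$ such that, for $z\in\mathbb D\setminus\{1\}$,*

$$|f-H|\le e^{CM}(|\tau|/\pi)^d\,m(\lambda)\min\{1,\gamma|\tau|\}.$$

*Proof.* Primes denote derivatives in $\tau$. We first show that

$$|f'|\le C^\ell\gamma|w|^{\beta/2}\quad\text{on }\Sigma=\{\operatorname{Re}\tau\le4,\ |\operatorname{Im}\tau|\le3\pi/2\}.\tag{5}$$

For $\varphi=w^\beta-\Pi$ we have

$$\varphi'=\beta(w^\beta-w)+w\sum_{j=2}^rj\,\psi(\beta,j)z^{j-1},$$

and $|\psi(\beta,j)|\le\beta(1-\beta)\le\gamma$ for $j\ge2$. The first term has modulus at most $C\gamma|w|^{\beta/2}$ on $\Sigma$. For $\beta\le1/2$ this follows from $\beta\le\gamma$. For $\beta>1/2$ it follows from $|w^\beta-w|\le C(1-\beta)|\tau||w|^\beta$.

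Hence $|\varphi'|\le C^\ell\gamma|w|^{\beta/2}$, and integration from $0$ gives $|\varphi|\le C^\ell\gamma|\tau|$. On $\Sigma\cap\{|\tau|\ge1\}$ we have $|z|\ge c$, so (5) follows there from $f'=\varphi'z^{-\ell}+\ell w\varphi z^{-\ell-1}$. The maximum principle covers $|\tau|\le1$.

Define $H$ by

$$f(\tau)-H(\tau)=\tau\int_0^1\Phi((1-u)\tau)\,(L_\Lambda f)(u\tau)\,du.$$

By variation of constants, $L_\Lambda H=0$. Since $H$ is real on the real axis, $H\in\mathcal E(\Lambda)$.

For $z\in\mathbb D\setminus\{1\}$ we have $\lambda\le\log2$ and $|\operatorname{Im}\tau|\le\pi/2$. The disc of radius $\pi$ about $u\tau$ therefore lies in $\Sigma$. Since $L_\Lambda f=L_{\Lambda\setminus\{0\}}f'$, Lemma 9(c) and (5) give

$$|L_\Lambda f(u\tau)|\le d!\,\pi^{-d}e^{CM}\gamma\,e^{\beta u\lambda/2}.$$

Next, $u^dm(u\lambda)\le m(\lambda)$ for $u\in[0,1]$. This is immediate for $\lambda\ge0$ and follows from Lemma 9(b) for $\lambda<0$. So $|\Phi(u\tau)|\le|\tau|^dm(\lambda)/d!$ for all $u\in[0,1]$.

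It remains to bound $\gamma|\tau|\int_0^1e^{\beta u\lambda/2}du$. This is always at most $C\gamma|\tau|$, and hence at most $C$ for $\lambda\ge-1$. For $\lambda<-1$ it is at most $2\gamma|\tau|/(\beta|\lambda|)\le C$, because $\gamma\le\pi\beta$. ∎

### A.3 Proof of Lemma 1

In each of two cases we choose $P=w-zR$ and $H$, and then put $\tilde P=P+z^\ell(f-H)$. This gives $\tilde P=w^\beta-z\tilde R$ with

$$\tilde R=R+(\Pi-w)/z+z^rH,$$

so $\tilde R-R=1-\beta$ at $z=0$. Once the stated inequality is proved, $\tilde P$ has no zeros because $|\tilde P/P-1|<1$. The point $z=1$ is covered by continuity. Let $r_0$ be a large universal constant.

**Case $r\ge r_0$.** Take $P=P_\ell$, and take $H$ from Lemma 7. Since $P=1$ at $z=0$ and $2M+r\le3M$, both $R=(w-P)/z$ and $\tilde R$ lie in $\mathcal V$.

On $\mathbb D\setminus\{1\}$ we have $|\tau|\le2-\lambda$. For $\lambda\le0$ this holds because $|\operatorname{Im}\tau|\le\pi/2$. For $\lambda>0$, the inequality $|w|\le2\cos(\operatorname{Im}\tau)$ forces $|\operatorname{Im}\tau|\le\pi/3$, so $|\tau|<1.26<2-\log2$.

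Lemmas 6 and 7 now give

$$|\tilde P/P-1|\le e^{CM+\ell y_*}(2/\pi)^{rM}\min\{1,\gamma|\tau|\}.$$

Choose $r_0$ so that $CM\le0.1\,rM$. Since $r\le M/100$, for large $n$ we have $\ell y_*\le4r(2r+\log2M)\le0.1\,rM$. As $\log(\pi/2)>0.45$, the prefactor is at most $e^{-rM/4}$.

**Case $r<r_0$.** For large $n$ this forces $r=q-1$, so $\beta$ belongs to a fixed finite set of rationals. Take $P=1$ and $R=-1$.

The function $f$ is rational in $v=w^{1/q}$, with finite poles only at $q$-th roots of unity other than $1$. It is thus analytic near the compact convex sector $\{|v|\le2,\ |\arg v|\le\pi/(2q)\}$, which contains the image of $\mathbb D$. By the Bernstein–Walsh theorem, a function analytic near a compact convex set has polynomial approximants of degree at most $M$ with uniform error at most $Ce^{-cM}$ on that set. Let $H(v)$ be such an approximant. By symmetry we may take its coefficients real.

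Each non-integer power of $w$ in $H$ is admissible, since $\beta,\dots,(q-1)\beta$ represent all nonzero multiples of $1/q$ modulo $1$. So $\tilde R\in\mathcal V$. Finally, $|\tilde P/P-1|\le Ce^{-cM}$, which suffices because $r$ and $1/\gamma$ are bounded. ∎

### A.4 Proof of Lemma 2

**Step 1: stable filters.** For $0<\kappa\le1/4$, put $u_\kappa=z/(w^\beta+\kappa z)$. On $\mathbb D$ we have $\operatorname{Re}w^\beta\ge0$ and $|w|\le2|w|^\beta$, so

$$|w^\beta+\kappa z|\ge|w^\beta+\kappa|-\kappa|w|\ge\tfrac12\max\{|w|^\beta,\kappa\}.$$

For each admissible $\mu=k-j\beta$, replace $z^rw^\mu$ in $R$ and $\tilde R$ by

$$z^{r-j}w^ku_\kappa^j=z^rw^\mu\Big(\frac{w^\beta}{w^\beta+\kappa z}\Big)^j.$$

This is bounded by $2^j|w|^\mu$ and, as $\kappa\to0$, converges to $z^rw^\mu$ uniformly away from $w=0$. Since $\mu>0$, it converges uniformly on $\mathbb D$. Also $r-j+k\le3M$. We obtain

$$R_\kappa=\sum_{k=0}^{3M}\sum_{j=0}^rc_{jk}z^ku_\kappa^j,$$

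and likewise $\tilde R_\kappa$ with coefficients $\tilde c_{jk}$. Fix $\kappa$ so small that $P^\kappa=w-zR_\kappa$ and $\tilde P^\kappa=w^\beta-z\tilde R_\kappa$ have no zeros on $\mathbb D$ and $|\tilde P^\kappa/P^\kappa-\tilde P/P|\le\varepsilon/2$.

**Step 2: the network.** We specify each coordinate by its order and its drift, meaning its entry of $Ax$. Call the first coordinate $X_0$. Both systems contain:

- coordinates $X_1,\dots,X_r$ of order $\beta$, where $X_j$ has drift $-\kappa X_j+X_{j-1}$;
- ordinary coordinates $Y_1,\dots,Y_{3M}$, where $Y_k$ has drift $-Y_k+Y_{k+1}+\sum_jc_{jk}X_j$ and $Y_{3M+1}=0$;
- ordinary coordinates $\tilde Y_1,\dots,\tilde Y_{3M}$, defined in the same way from $\tilde c_{jk}$.

This uses $1+r+6M\le n$ coordinates. The remaining ones are ordinary and decoupled, with diagonal entry $-1$. In $\theta$, the coordinate $X_0$ has order $1$ and drift $Y_1+\sum_jc_{j0}X_j$. In $\tilde\theta$, it has order $\beta$ and drift $\tilde Y_1+\sum_j\tilde c_{j0}X_j$. Thus $\tilde A_{11}-A_{11}=\tilde c_{00}-c_{00}=1-\beta$.

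The common lower-right block of the two matrices $K$ is triangular after reordering, with determinant $(w^\beta+\kappa z)^r$. Eliminating this block gives $X_j=u_\kappa^jX_0$ and $Y_1=\sum_{k\ge1}\sum_jc_{jk}z^ku_\kappa^jX_0$. The Schur complements are therefore $P^\kappa$ and $\tilde P^\kappa$, and both systems are stable. Taking determinants in $K_{\tilde\theta}K_\theta^{-1}=I+e_1h$ gives

$$he_1=\tilde P^\kappa/P^\kappa-1.$$

**Step 3: suppressing the auxiliary noise.** Replace $A$ and $\tilde A$ by $SAS^{-1}$ and $S\tilde AS^{-1}$, where $S=\operatorname{diag}(1,g,\dots,g)$, and keep the noise covariance $\sigma^2I$. Since $S$ is diagonal, the matrices $K$ are also conjugated by $S$. Stability and the diagonal entries are preserved, and $h$ becomes $hS^{-1}$. For large $g$, the entries of $h$ other than the first have joint norm at most $\varepsilon/2$ on $\mathbb D$. ∎

## Appendix B. Proof of Theorem 2

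In this appendix, $\Lambda\subset[0,n]$ is the set of sums of $n$ elements of $\mathcal A\cup\{0,1\}$, so $|\Lambda|=N>n$. For $F$ analytic at $z=0$, let $\|F\|_*$ be the Euclidean norm of its first $N$ Taylor coefficients in $z$. The determinant $\chi=\det K_\theta$ belongs to $\mathcal E(\Lambda)$ and equals $1$ at $\tau=0$.

### B.1 Stability controls the determinant

**Lemma 8.** *We have $\|\chi\|_*\le e^{CN}$. For $t\ge3$ and $|z|\le1-1/t$, we have $|\chi|\ge e^{-CN\log^2t}$.*

*Proof.* Let $B=\max_{|z|\le1/2}|\chi|$. Lemma 10 gives $B\le e^{CN}\|\chi\|_*$. By stability, $\log(B/|\chi|)$ is nonnegative and harmonic on $|z|<1/2$, with value $\log B$ at the center. Harnack's inequality gives $|\chi|\le B^{2/3}$ on $|z|\le1/4$. Hence

$$\|\chi\|_*\le4^NB^{2/3}\le e^{CN}\|\chi\|_*^{2/3},$$

which proves the first claim.

Now view $\chi$ as an entire function of $\tau$, and put $\rho=\log t$. Lemma 10 gives $|\chi|\le B_1:=e^{CN\rho}$ on $|\tau|\le4\rho$. By Jensen's formula, $\chi$ has at most $CN\rho$ zeros in $|\tau|<2\rho$. Divide $\chi$ by their Blaschke product for this disc. The quotient has no zeros in the disc, is bounded by $B_1$, and has modulus at least $1$ at $0$. By Harnack's inequality its modulus is at least $B_1^{-2}$ on $|\tau|\le\rho$.

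If $|z|\le1-1/t$, then $|\tau|\le\rho$. Every point within $1/(4t)$ of $\tau$ is the principal logarithm of $1-z'$ for some $|z'|<1$, so it is not a zero of $\chi$. Each Blaschke factor therefore has modulus at least $1/(12\rho t)$ at $\tau$. Multiplying these bounds proves the second claim. ∎

### B.2 Proof of Lemma 3

We have $\zeta^\top Z_s=\sum_{k=1}^sh_k\eta_{s-k}$, where now

$$h=\sum_{k\ge1}h_kz^k=\big[\zeta_0(w^\alpha-w^{\alpha_i})e_i^\top-zv^\top\big]K_\theta^{-1}.$$

Thus $\zeta^\top\Gamma_t\zeta=\sum_{k<t}\|h_k\|^2$. By Cramer's rule, $he_j=F_j/\chi$, where $F_j$ is the determinant of $K_\theta$ with row $j$ replaced by the bracketed row. Every entry of this matrix is a combination of powers of $w$ with exponents in $\mathcal A\cup\{0,1\}$, so $F_j\in\mathcal E(\Lambda)$.

Young's convolution inequality gives $\|F_j\|_*\le\sqrt N\|\chi\|_*\|he_j\|_*$. By Lemma 8,

$$\sum_j\|F_j\|_*^2\le e^{CN}\,\zeta^\top\Gamma_N\zeta.\tag{6}$$

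Parseval's identity on $|z|=1-1/t$, followed by Lemmas 8 and 10 and then (6), yields

$$\zeta^\top\Gamma_t\zeta\le e^2\max_{|z|=1-1/t}\sum_j\frac{|F_j|^2}{|\chi|^2}\le e^{CN\log^2t}\,\zeta^\top\Gamma_N\zeta.$$

Suppose $\zeta_0=1$, and evaluate the entire function $F_i$ at $\tau=2\pi\mathrm i$. There $z=0$, so the matrix defining $F_i$ is diagonal, and

$$|F_i(2\pi\mathrm i)|=|e^{2\pi\mathrm i\alpha}-e^{2\pi\mathrm i\alpha_i}|\ge2\gamma.$$

Lemma 10 gives $\|F_i\|_*\ge e^{-CN}\gamma$, and (6) gives the stated lower bound. If $\zeta_0=0$, then $h_1=-v^\top$, so $\zeta^\top\Gamma_N\zeta\ge\|v\|^2$. These two bounds imply $\Gamma_N\succ0$. ∎

### B.3 Proof of Lemma 4

There are at most $nN$ pairs $(i,\alpha)$. Fix one, and put

$$\delta'=\frac\delta{3nN},\qquad \bar Z_s=\Gamma_N^{-1/2}Z_s,\qquad V=\sum_{s<t}\bar Z_s\bar Z_s^\top.$$

We use three events, each of which fails with probability at most $\delta'$.

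First, Lemma 3 and Markov's inequality give

$$\operatorname{tr}V\le B:=(n+1)te^{CN\log^2t}/\delta'.$$

Note that $(n+1)\log B\le CD$.

Second, fix a unit vector $u$ and let $J=\lfloor(t-1)/N\rfloor$. Given $\eta_0,\dots,\eta_{(k-1)N}$, the variable $u^\top\bar Z_{kN}$ is Gaussian with variance $1$. Its modulus is therefore at least $1/2$ with conditional probability at least $1/2$. The Azuma–Hoeffding inequality over $k=1,\dots,J$ gives $u^\top Vu\ge J/16$, except with probability $e^{-J/8}$.

Apply this on a $1/(8\sqrt B)$-net of the sphere with at most $e^{CD}$ points. The total failure probability is at most $\delta'$ because $t\ge CND$. On the first two events, $\|V^{1/2}u\|\ge\sqrt J/4-1/8$ for every unit vector $u$. Thus $V\succeq(ct/N)I\succeq I$, which is the first assertion.

Third, the self-normalized inequality [6, Theorem 1] states that, for predictable regressors and conditionally standard Gaussian noise, with probability at least $1-\delta'$,

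$$\Big\|(I+V)^{-1/2}\sum_{s<t}\bar Z_s\eta_s^{(i)}\Big\|^2\le\log\det(I+V)+2\log(1/\delta').$$

The right side is at most $CD$, and $I+V\preceq2V$. Cauchy–Schwarz gives the second assertion. A union bound over the pairs completes the proof. ∎

## Appendix C. Auxiliary Lemmas

For a set $\Lambda=\{\mu_0,\dots,\mu_d\}\subset[0,b]$ of distinct exponents, let $\mathcal E(\Lambda)$ be the real span of the functions $w^\mu=e^{\mu\tau}$ with $\mu\in\Lambda$. Let $L_\Lambda=\prod_{\mu\in\Lambda}(\partial_\tau-\mu)$. Let $\Phi_\Lambda(\tau)\in\mathcal E(\Lambda)$ be the divided difference of $\mu\mapsto e^{\mu\tau}$ at the nodes $\Lambda$. The following facts are classical.

**Lemma 9.**

*(a) $\Phi_\Lambda(\tau)=\frac{\tau^d}{d!}\,\mathbb Ee^{\xi\tau}$ for a random variable $\xi\in[0,b]$.*

*(b) If $0\in\Lambda$, then for $y\ge0$, $|\Phi_\Lambda(-y)|$ is a constant multiple of the distribution function of a sum of independent exponential variables with rates $\mu\in\Lambda\setminus\{0\}$.*

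*(c) If $k=|\Lambda|$ and $g$ is analytic and bounded by $B$ on the disc of radius $\rho$ about $\tau$, then $|L_\Lambda g(\tau)|\le k!\,\rho^{-k}e^{b\rho}B$.*

*Proof.* Part (a) is the Hermite–Genocchi formula, with $\xi$ a uniformly random convex combination of the nodes. For (b), partial fractions show that $(-1)^d\Phi_\Lambda(-y)$ has Laplace transform $p^{-1}\prod_{\mu\ne0}(p+\mu)^{-1}$. For (c), expand the operator and apply Cauchy's estimates:

$$|L_\Lambda g(\tau)|\le B\sum_{j=0}^k\binom kjb^j(k-j)!\,\rho^{j-k}\le k!\,\rho^{-k}e^{b\rho}B.\qquad∎$$

**Lemma 10.** *Let $\Lambda\subset[0,n]$ have $N>n$ elements. For every $F\in\mathcal E(\Lambda)$ and $\tau\in\mathbb C$,*

$$|F(\tau)|\le e^{CN(1+|\tau|)}\|F\|_*.$$

*Proof.* Let $\Lambda_k=\{\mu_0,\dots,\mu_{k-1}\}$. Newton's interpolation formula, applied to each $e^{\mu\tau}$, gives

$$F(\tau)=\sum_{k=0}^{N-1}(L_{\Lambda_k}F)(0)\,\Phi_{\Lambda_{k+1}}(\tau).$$

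The coefficients are unchanged if $F$ is replaced by its Taylor polynomial of degree $N-1$ in $z$. On $|\tau|\le1/2$ we have $|z|<0.65$, so that polynomial is bounded there by $2\|F\|_*$. Parts (a) and (c) of Lemma 9 give

$$|F(\tau)|\le2e^{n/2+n|\tau|}\|F\|_*\sum_{k<N}(2|\tau|)^k\le e^{CN(1+|\tau|)}\|F\|_*.\qquad∎$$
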